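\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{framed}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf
Sharp Uniqueness Conditions for the Weighted Average Energy\\
Controllability Score with Weights of Arbitrary Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The weighted average energy controllability score (W-AECS) ranks the nodes of a network $\dot x=Ax$ for a task described by a weighting matrix $M$. It is known to be unique for almost all horizons $T$ when $M$ is positive definite, which excludes deterministic state transitions. In this paper, we treat all nonzero positive semidefinite weights, optimizing over the closed simplex. We prove that W-AECS is unique for every such weight if the total absolute outgoing weight of each node $i$ is less than $(a_{ii}^2+\pi^2/T^2)^{1/2}$. This threshold cannot be raised, and it covers undirected and balanced Laplacian networks at every horizon. Under the same condition, we obtain an explicit quadratic growth bound whose constant does not depend on the task or on the number $n$ of nodes. For arbitrary $A$ and all $T$ outside a locally finite set, we show that $\rank M\ge n-1$ suffices for uniqueness, and that the factors $Z\in\R^{n\times r}$ for which $M=ZZ^\top$ has several scores form a set of codimension at least $2r$. Examples show that both bounds are best possible.
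\end{abstract}

\section{Introduction}

An intervention in a network often has a narrow purpose. One may want to move a brain network from one given activity pattern to another, or to correct a disturbance that enters at a few known nodes. Only a small number of state-space directions matter in such a task, and the choice of intervention sites should reflect this.

Controllability scores rank the sites by distributing a unit budget of virtual actuation so as to optimize a Gramian criterion \cite{sato2022}. Sato \cite{sato2026} made the average energy controllability score (AECS) task dependent by inserting a weighting matrix $M$, the second moment of the required state displacement. The minimizer, called W-AECS, defines a ranking only if it is unique. The main result of \cite{sato2026} (Theorems~1 and~2 and Corollary~1 there) gives uniqueness for every system matrix and almost all horizons, provided that $M\succ O$.

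Related uniqueness results have a common basis. Sato and Kawamura \cite{sato2025} treated the unweighted scores for almost all horizons. Umezu and Sato \cite[Appendix~F]{umezu2026} located the exceptional horizons by a spectral argument and covered directed Laplacians at all horizons. Rank tests for output Gramians appear in \cite{satoCAS}, and curvature and robustness bounds in \cite{satoPG,yamada2026}. In each case, different allocations are shown or assumed to give different Gramians, and the criterion is strictly convex in the Gramian. The second property fails whenever $M$ is singular. For a deterministic transition, $M$ has rank one.

This is a real obstruction: we give networks in which different allocations always give different Gramians, and yet a fixed transition has a continuum of scores at every large horizon. We therefore work with the optimal input signals and the adjoint equation instead of the Hessian.

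Our contributions are the following. Throughout, $M\succeq O$ is nonzero and allocations range over the closed simplex. For $M\succ O$, this is the problem of \cite{sato2026}.
\begin{enumerate}
\item If the system matrix $A=(a_{ij})$ and the horizon $T$ satisfy
\begin{equation}
\Bigl(\sum_{j\ne i}|a_{ji}|\Bigr)^2<a_{ii}^2+\frac{\pi^2}{T^2}
\quad (i=1,\dots,n),
\label{eq:cond}
\end{equation}
then W-AECS is unique for every $M$ (Theorem~\ref{thm:growth}). Moreover, the relative excess energy of any allocation bounds its squared $\ell^1$ distance from the score, with a constant that depends only on the relative margin in \eqref{eq:cond}. Column diagonally dominant matrices satisfy \eqref{eq:cond} for all $T$.

\item The threshold in \eqref{eq:cond} is best possible for every diagonal value and every horizon: uniqueness can already fail at equality. The growth constant is asymptotically optimal both for weak coupling and near the threshold (Theorem~\ref{thm:sharp}).

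\item For every $A$ and all $T$ outside a locally finite set depending only on $A$, the hypothesis $M\succ O$ of \cite{sato2026} can be replaced by $\rank M\ge n-1$. More generally, at these horizons a set of scores of dimension $k\ge1$ requires $\rank M\le n-k-1$, and it confines a factor $Z\in\R^{n\times r}$ of $M$ to a set of codimension at least $(k+1)r$ (Theorem~\ref{thm:generic}). Both bounds are attained. As a consequence, for any initial state, almost every target has a unique score at all of these horizons simultaneously.
\end{enumerate}

Section~II formulates the objective for singular weights. Section~III proves the results above. Section~IV applies them to Laplacian networks, and Section~V gives concluding remarks.

{\bf Notations:}
We write $O$, $I_n$, $\one$, and $e_i$ for the zero matrix, the identity, the all-ones vector, and the $i$th coordinate vector. The range and the Moore--Penrose inverse of $X$ are $\ran X$ and $X^\dagger$, and $\succeq$, $\succ$ refer to the semidefinite order. The transpose $X^\top$ involves no conjugation, even for complex $X$. On vectors, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_1$ is the $\ell^1$ norm. The space $\mathcal H:=L^2([0,T];\R^{1\times r})$ has inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. We regard $v\in\mathcal H^n$ as an $\R^{n\times r}$-valued function with rows $v_i$. A subset of $(0,\infty)$ is \emph{locally finite} if it meets every bounded interval in finitely many points.

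\section{Preliminaries}

Let $n\ge2$ and $A=(a_{ij})\in\R^{n\times n}$. For $i\ne j$, the entry $a_{ij}$ is the weight of the edge from node $j$ to node $i$. No sign or stability condition is imposed.

\subsection{Virtual actuation and Gramians}

Following \cite{sato2022,sato2026}, an allocation
$p\in\Delta_n:=\{p\in\R^n\mid p_i\ge0,\ \one^\top p=1\}$
determines the system
\begin{equation}
\dot x(t)=Ax(t)+\diag(\sqrt{p_1},\dots,\sqrt{p_n})\,u(t).
\label{eq:system}
\end{equation}
Its Gramian on $[0,T]$ is $W(p,T):=\sum_i p_iW_i(T)$, where
\[
W_i(T):=\int_0^T\exp(At)e_ie_i^\top\exp(A^\top t)\,{\rm d}t.
\]
We use the same formula for all $p\in\R^n$ and put $X_T:=\{p\mid W(p,T)\succ O\}$. This set contains every vector with positive entries.

\subsection{Expected minimum energy for singular weights}

A transition from $x_0$ to $x_T$ requires the displacement $z=x_T-\exp(AT)x_0$. The least input energy with which \eqref{eq:system} produces $z$ is $z^\top W(p,T)^\dagger z$ if $z\in\ran W(p,T)$, and $+\infty$ otherwise. Let $z$ be random with finite second moment $M:=\mathbb E[zz^\top]\ne O$. Since $\ran M$ is the smallest subspace containing $z$ almost surely, the expected minimum energy is
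\[
J_M(p;T):=
\begin{cases}
\tr\bigl(W(p,T)^\dagger M\bigr), & \ran M\subset\ran W(p,T),\\
+\infty, & \text{otherwise}.
\end{cases}
\]
We write $J(p)$ when $M$ and $T$ are clear. The weight may depend on $T$ in any way.

\begin{example}\label{ex:task}
If $x_T$ is fixed and $x_0$ has mean $\mu_0$ and covariance $\Sigma_0$, then
\[
M=\bar z\bar z^\top+\exp(AT)\Sigma_0\exp(A^\top T),
\]
where $\bar z:=x_T-\exp(AT)\mu_0$ \cite[Example~1]{sato2026}. Thus $M\succ O$ requires uncertainty in at least $n-1$ independent directions. A known initial state gives $\rank M\le1$.
\end{example}

\subsection{Input signals and adjoint trajectories}

Fix a factorization $M=ZZ^\top$ with $Z\in\R^{n\times r}$. For $v\in\mathcal H^n$, let
\[
\mathcal Rv:=\int_0^T\exp(A(T-t))v(t)\,{\rm d}t,
\]
which is the terminal value of the solution of $\dot x=Ax+v$, $x(0)=O$. Call $v$ \emph{admissible for $p$} if $\mathcal Rv=Z$ and $v_i=0$ whenever $p_i=0$. Applying the minimum-energy formula to each column of $Z$, with $v_i=\sqrt{p_i}\,u_i$, gives
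\begin{equation}
J(p)=\min\Bigl\{\sum_{p_i>0}\frac{\|v_i\|^2}{p_i}\Bigm| v\text{ admissible for }p\Bigr\},
\label{eq:var}
\end{equation}
where $\min\emptyset=+\infty$. In particular, for $p,p'\in\Delta_n$ and $\theta>0$,
\begin{equation}
p\ge\theta p'\text{ entrywise}\ \Longrightarrow\ J(p)\le J(p')/\theta.
\label{eq:mono}
\end{equation}

The \emph{adjoint trajectory} of $Y\in\R^{n\times r}$ is $\lambda(t):=\exp(A^\top(T-t))Y$. Its rows solve
\begin{equation}
-\dot\lambda_i-a_{ii}\lambda_i=\sum_{j\ne i}a_{ji}\lambda_j.
\label{eq:adjoint}
\end{equation}
The definitions give, for $v\in\mathcal H^n$ and $d\in\R^n$,
\begin{align}
q_i(Y):=\tr\bigl(Y^\top W_i(T)Y\bigr)&=\|\lambda_i\|^2,\label{eq:q}\\
\tr(Y^\top\mathcal Rv)&=\textstyle\sum_i\ip{v_i}{\lambda_i},\label{eq:pair}\\
\mathcal R(\diag(d)\lambda)&=W(d,T)Y.\label{eq:RW}
\end{align}

\section{W-AECS for Weights of Arbitrary Rank}

For $T>0$ and a nonzero $M\succeq O$, we study the problem
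\begin{framed}
\begin{equation}
\begin{aligned}
&\text{minimize} && J_M(p;T)\\
&\text{subject to} && p\in\Delta_n.
\end{aligned}
\label{eq:problem}
\end{equation}
\vspace{-1em}
\end{framed}
\noindent
Its optimal value is denoted by $J_M^*$ and its set of minimizers by $\mathcal P(M,T)$. Each minimizer is called a W-AECS, or simply a score.

The problem in \cite{sato2026} has the additional constraint $p\in X_T$. For $M\succ O$ the two problems coincide, since $J=+\infty$ outside $X_T$. For singular $M$, that constraint can destroy existence. For instance, if $A=O$ and $M=e_1e_1^\top$, then $J(p)=1/(Tp_1)$, whose minimizer $e_1$ is not in $X_T$.

\subsection{Existence and description of the optimal solutions}

We call $(Y,w)\in\R^{n\times r}\times\R^n$ a \emph{certificate} for $Z$ if $W(w,T)Y=Z$ and, for all $i$,
\[
q_i(Y)\le1,\qquad w_i\ge0,\qquad w_i\bigl(1-q_i(Y)\bigr)=0.
\]
The next lemma is a form of Elfving's duality in optimal experimental design \cite{elfving1952,pukelsheim,sagnol2011}. Similar descriptions are used for the group lasso \cite{bach2008,mishkin2023}. We include the short proof.

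\begin{lemma}\label{lem:cert}
Every $Z\ne O$ has a certificate. For any certificate $(Y,w)$, the number $c:=\one^\top w$ is positive and satisfies
\begin{equation}
\sqrt{J_M^*}=c=\tr(Y^\top Z)=\max_{q_i(Y')\le1\ \forall i}\tr(Y'^\top Z),
\label{eq:dual}
\end{equation}
and $\mathcal P(M,T)$ is the nonempty polytope
\begin{equation}
\{p\in\Delta_n\mid (Y,cp)\text{ is a certificate for }Z\}.
\label{eq:face}
\end{equation}
Moreover, the infimum of $J$ over $X_T\cap\Delta_n$ equals $J_M^*$.
\end{lemma}

\begin{proof}
Since $\sum_iW_i(T)\succ O$, the feasible set in \eqref{eq:dual} is compact. It is convex, and $O$ is a Slater point. The Karush--Kuhn--Tucker conditions therefore show that each maximizer is the first component of a certificate.

Let $(Y,w)$ be any certificate, and let $\lambda$ be the adjoint trajectory of $Y$. Then $c>0$ because $Z\ne O$, and $\tr(Y^\top Z)=\sum_iw_iq_i(Y)=c$. If $v$ is admissible for $p$, then $\sum_i\ip{v_i}{\lambda_i}=c$ by \eqref{eq:pair}. Expanding the squares gives
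\begin{align*}
\sum_{p_i>0}\frac{\|v_i\|^2}{p_i}
=c^2&+\sum_{p_i>0}\frac{\|v_i-cp_i\lambda_i\|^2}{p_i}\\
&+c^2\sum_ip_i\bigl(1-q_i(Y)\bigr).
\end{align*}
Hence $J(p)\ge c^2$. Equality holds exactly when $p_i(1-q_i(Y))=0$ for all $i$ and $c\diag(p)\lambda$ is admissible. By \eqref{eq:RW}, this says that $(Y,cp)$ is a certificate, which is true for $p=w/c$. This proves \eqref{eq:face} and the first two equalities in \eqref{eq:dual}. Applying them to a maximizer proves the third.

Finally, let $p^*$ be optimal and $0<\theta<1$. The point $\theta p^*+(1-\theta)\one/n$ lies in $X_T$, and its cost is at most $J_M^*/\theta$ by \eqref{eq:mono}. Let $\theta\uparrow1$.
\end{proof}

Thus the minimizers over $X_T\cap\Delta_n$ are the points of $\mathcal P(M,T)\cap X_T$. Whenever we prove uniqueness below, the problem with the constraint $p\in X_T$ has at most one solution.

\subsection{Quadratic growth and uniqueness for every task}

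Define
\[
\rho_i:=\sum_{j\ne i}|a_{ji}|,\quad
\sigma_i:=\sqrt{a_{ii}^2+\frac{\pi^2}{T^2}},\quad
\gamma:=\max_i\frac{\rho_i}{\sigma_i}.
\]
The number $\rho_i$ is the total absolute weight of the edges leaving node $i$, that is, the radius of the $i$th column Gershgorin disc.

\begin{assumption}\label{ass:gamma}
Condition \eqref{eq:cond} holds. Equivalently, $\gamma<1$.
\end{assumption}

By Lemma~\ref{lem:cert} and \eqref{eq:RW}, the difference $d$ of two scores gives an input $\diag(d)\lambda$ that has no terminal effect and is parallel to $\lambda_i$ at every node. To exclude such inputs, we measure the departure from parallelism. If $\|\lambda_i\|\le1$, then
\[
[h]_i:=\bigl(\|h\|^2-\ip{h}{\lambda_i}^2\bigr)^{1/2}\qquad(h\in\mathcal H)
\]
is the square root of a positive semidefinite quadratic form, and hence a seminorm. If $\|\lambda_i\|=1$, it vanishes on $\lambda_i$.

\begin{lemma}[Inputs with no terminal effect]\label{lem:key}
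Suppose that Assumption~\ref{ass:gamma} holds. Let $\lambda$ be an adjoint trajectory with $\|\lambda_i\|\le1$ for all $i$. Then every $f\in\mathcal H^n$ with $\mathcal Rf=O$ satisfies
\begin{equation}
\sum_i|\ip{f_i}{\lambda_i}|\le\frac{2\gamma}{1-\gamma^2}\sum_i[f_i]_i.
\label{eq:key}
\end{equation}
\end{lemma}

\begin{proof}
Let $x$ solve $\dot x=Ax+f$ with $x(0)=O$, so that $x(T)=O$. Put
\begin{equation}
g_i:=\dot x_i-a_{ii}x_i=f_i+\sum_{j\ne i}a_{ij}x_j.
\label{eq:g}
\end{equation}
Since $x_i$ vanishes at both endpoints, $\ip{\dot x_i}{x_i}=0$, and Wirtinger's inequality $\|\dot x_i\|\ge(\pi/T)\|x_i\|$ applies. Therefore
\begin{equation}
\|g_i\|^2=\|\dot x_i\|^2+a_{ii}^2\|x_i\|^2\ge\sigma_i^2\|x_i\|^2.
\label{eq:wirt}
\end{equation}

We split the signal on the edge from $i$ to $j\ne i$ with respect to the adjoint at the receiving node:
\[
m_{ji}:=\ip{a_{ji}x_i}{\lambda_j},\qquad \ell_{ji}:=[a_{ji}x_i]_j.
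\]
Let $\mu_i:=\sum_{j\ne i}|m_{ji}|$ and $\nu_i:=\sum_{j\ne i}\ell_{ji}$. The vector $(|m_{ji}|,\ell_{ji})\in\R^2$ has length $\|a_{ji}x_i\|$. The triangle inequality in $\R^2$ and \eqref{eq:wirt} give
\begin{equation}
\mu_i^2+\nu_i^2\le\rho_i^2\|x_i\|^2\le\gamma^2\|g_i\|^2.
\label{eq:out}
\end{equation}
Integration by parts and \eqref{eq:adjoint} give
\begin{equation}
\ip{g_i}{\lambda_i}=\ip{x_i}{-\dot\lambda_i-a_{ii}\lambda_i}=\sum_{j\ne i}m_{ji}.
\label{eq:parts}
\end{equation}
Thus $\|g_i\|^2\le[g_i]_i^2+\mu_i^2$, and \eqref{eq:out} yields
\[
(1-\gamma^2)\mu_i^2+\nu_i^2\le\gamma^2[g_i]_i^2.
\]
Pairing $(\sqrt{1-\gamma^2}\,\mu_i,\nu_i)$ with the unit vector $(\sqrt{1-\gamma^2},\gamma)$, we obtain
\begin{equation}
(1-\gamma^2)\mu_i+\gamma\nu_i\le\gamma[g_i]_i.
\label{eq:node}
\end{equation}

On the other hand, \eqref{eq:g} implies $[g_i]_i\le[f_i]_i+\sum_{j\ne i}\ell_{ij}$. Each edge leaves one node and enters one node, so
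\[
\sum_i[g_i]_i\le\sum_i[f_i]_i+\sum_i\nu_i.
\]
When we sum \eqref{eq:node} over $i$ and use this bound, the terms $\nu_i$ cancel, and
\begin{equation}
(1-\gamma^2)\sum_i\mu_i\le\gamma\sum_i[f_i]_i.
\label{eq:mu}
\end{equation}
Finally, \eqref{eq:g} and \eqref{eq:parts} give $\ip{f_i}{\lambda_i}=\sum_{j\ne i}(m_{ji}-m_{ij})$. Hence $\sum_i|\ip{f_i}{\lambda_i}|\le2\sum_i\mu_i$, and \eqref{eq:key} follows from \eqref{eq:mu}.
\end{proof}

Lemma~\ref{lem:key} takes the place of strict convexity and gives our first main result.

\begin{theorem}\label{thm:growth}
Suppose that Assumption~\ref{ass:gamma} holds, and set
\[
\kappa:=\frac{1-\gamma^2}{1+\gamma^2}.
\]
For every nonzero $M\succeq O$, Problem~\eqref{eq:problem} has exactly one optimal solution $p^*$, and
\begin{equation}
J_M(p;T)\ge J_M^*\bigl(1+\kappa^2\|p-p^*\|_1^2\bigr)
\quad\text{for all }p\in\Delta_n.
\label{eq:growth}
\end{equation}
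\end{theorem}

\begin{proof}
After rescaling $M$, we may assume $J_M^*=1$. By Lemma~\ref{lem:cert}, there is a certificate $(Y,p^*)$ with $p^*$ optimal. Let $\lambda$ be the adjoint trajectory of $Y$, and set $v^*:=\diag(p^*)\lambda$. Then $\mathcal Rv^*=Z$. Since $\|\lambda_i\|=1$ whenever $p_i^*>0$,
\begin{equation}
[v_i^*]_i=0,\qquad \ip{v_i^*}{\lambda_i}=p_i^*\qquad(i=1,\dots,n).
\label{eq:vstar}
\end{equation}

It suffices to consider $p$ with $J(p)<\infty$. Let $v$ attain the minimum in \eqref{eq:var}, and put $b_i:=\ip{v_i}{\lambda_i}$ and $\tau:=\sum_i[v_i]_i$. We have $\one^\top b=1$ by \eqref{eq:pair} and \eqref{eq:dual}, and $b_i=[v_i]_i=0$ if $p_i=0$. Using $\|v_i\|^2=b_i^2+[v_i]_i^2$ and the Cauchy--Schwarz inequality,
\begin{align}
J(p)-1&=\sum_{p_i>0}\frac{(b_i-p_i)^2}{p_i}+\sum_{p_i>0}\frac{[v_i]_i^2}{p_i}\nonumber\\
&\ge\|b-p\|_1^2+\tau^2.
\label{eq:gap}
\end{align}
Lemma~\ref{lem:key} with $f=v-v^*$, together with \eqref{eq:vstar}, gives $\|b-p^*\|_1\le2\gamma\tau/(1-\gamma^2)$. By the Cauchy--Schwarz inequality and \eqref{eq:gap},
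\begin{align*}
\|p-p^*\|_1^2&\le\Bigl(\|p-b\|_1+\frac{2\gamma}{1-\gamma^2}\,\tau\Bigr)^2\\
&\le\Bigl(1+\frac{4\gamma^2}{(1-\gamma^2)^2}\Bigr)\bigl(J(p)-1\bigr).
\end{align*}
The first factor on the last line equals $\kappa^{-2}$. This proves \eqref{eq:growth}, which implies uniqueness.
\end{proof}

\begin{corollary}\label{cor:dominant}
W-AECS is unique for every nonzero $M\succeq O$ in each of the following cases:
\begin{enumerate}
\item $\rho_i\le|a_{ii}|$ for all $i$, and $T>0$ is arbitrary;
\item $A$ is arbitrary, and $T\max_i\rho_i<\pi$.
\end{enumerate}
\end{corollary}

\begin{proof}
Since $\sigma_i>|a_{ii}|$ and $\sigma_i\ge\pi/T$, each case gives $\gamma<1$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:growth} also applies to the standard AECS, where $M=I_n$. The curvature bound in \cite[Lemma~6]{satoPG} for that case does not need Assumption~\ref{ass:gamma}, but it is expressed through the smallest singular value of the Gramian map and the largest Gramian eigenvalue. The constant $\kappa$ is read directly from $T$ and the entries of $A$, and it controls the $\ell^1$ error with no factor depending on $n$.
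\end{remark}

Assumption~\ref{ass:gamma} is a sufficient condition, and an individual network may have unique scores without it. The next theorem shows, however, that its threshold cannot be relaxed.

\begin{theorem}\label{thm:sharp}
Let $T>0$.
\begin{enumerate}
\item Let $a\in\R$, $\sigma:=(a^2+\pi^2/T^2)^{1/2}$, and $\rho\ge\sigma$. There is a three-node network with $a_{11}=a_{22}=-a_{33}=a$, $\rho_1=\rho_2=\rho$, and $\rho_3=\sigma^2/\rho$, together with a rank-one weight, for which W-AECS is not unique. In particular, uniqueness can fail at every value $\gamma\ge1$.
\item For each $\gamma\in(0,1)$, there is a two-node network with this value of $\gamma$ for which \eqref{eq:growth} with $M=I_2$ fails if $\kappa$ is replaced by any number greater than $\bar\kappa:=\sin(\pi\gamma)/(\pi\gamma)$. Moreover, $\kappa/\bar\kappa\to1$ as $\gamma\downarrow0$ and as $\gamma\uparrow1$.
\end{enumerate}
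\end{theorem}

\begin{proof}
1) Put $\beta:=\sigma^2/\rho$, $\psi(t):=\sqrt{2/T}\sin(\pi t/T)$, and
\[
A:=\begin{pmatrix}a&0&-\beta/2\\0&a&-\beta/2\\\rho&\rho&-a\end{pmatrix}.
\]
Define $\lambda_1=\lambda_2:=(\dot\psi-a\psi)/\sigma$ and $\lambda_3:=\sigma\psi/\rho$. Then
\[
-\dot\lambda_1-a\lambda_1=\sigma\psi=\rho\lambda_3,\qquad
-\dot\lambda_3+a\lambda_3=-\beta\lambda_1,
\]
so $\lambda$ is the adjoint trajectory of $Y:=\lambda(T)\in\R^3$. By \eqref{eq:q}, $q_1(Y)=q_2(Y)=1$ and $q_3(Y)=\sigma^2/\rho^2\le1$.

The function $x:=(\psi,-\psi,0)^\top/\sigma$ solves $\dot x=Ax+\diag(1,-1,0)\lambda$ and vanishes at $0$ and $T$. By \eqref{eq:RW}, $W_1(T)Y=W_2(T)Y=:z$, and $z\ne0$ because $Y^\top z=1$. Thus $(Y,p)$ is a certificate for $z$ for every $p$ on the segment from $e_1$ to $e_2$. All of these points are scores for $M=zz^\top$.

2) We use a planar rotation, as in the nonuniqueness example of \cite[Section~IV]{sato2022}. Let $A:=\rho(e_2e_1^\top-e_1e_2^\top)$ with $\rho:=\pi\gamma/T$. Then $W_1(T)+W_2(T)=TI_2$, and
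\[
W_1(T)-W_2(T)=\int_0^T\begin{pmatrix}\cos2\rho t&\sin2\rho t\\\sin2\rho t&-\cos2\rho t\end{pmatrix}{\rm d}t
\]
has eigenvalues $\pm T\bar\kappa$. With $\delta:=|p_1-p_2|=\|p-\one/2\|_1$, we get
\[
J_{I_2}(p;T)=\frac{4/T}{1-\bar\kappa^2\delta^2}.
\]
Letting $\delta\downarrow0$ proves the first claim. Both $\kappa$ and $\bar\kappa$ tend to $1$ as $\gamma\downarrow0$, and both are asymptotic to $1-\gamma$ as $\gamma\uparrow1$.
\end{proof}

The resulting inequality $\kappa\le\bar\kappa$ is Redheffer's classical inequality \cite{redheffer} on $(0,\pi)$.

\subsection{Uniqueness for arbitrary system matrices}

We now drop Assumption~\ref{ass:gamma}. As in \cite{sato2025,sato2026}, we use analyticity in $T$ and the limit $W_i(T)/T\to e_ie_i^\top$ as $T\downarrow0$. Those papers carry the nonvanishing of a determinant from this limit to positive horizons. We carry over the dimensions of certain algebraic cones.

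Write $\mathbf W(T):=(W_1(T),\dots,W_n(T))$ and $\mathbf E:=(e_1e_1^\top,\dots,e_ne_n^\top)$.

\begin{lemma}\label{lem:cone}
Consider finitely many complex polynomials in $\mathbf V=(V_1,\dots,V_n)\in(\C^{n\times n})^n$ and $y\in\C^m$, each homogeneous in $\mathbf V$ and homogeneous of positive degree in $y$. Let $C(\mathbf V)\subset\C^m$ be their common zero set for fixed $\mathbf V$. Then
\[
\dim_\C C(\mathbf W(T))\le\dim_\C C(\mathbf E)
\]
for all $T>0$ outside a locally finite set.
\end{lemma}

\begin{proof}
For such a family of cones and any integer $e$, the set $\{\mathbf V\mid\dim_\C C(\mathbf V)>e\}$ is Zariski closed. This is the semicontinuity theorem for fiber dimension \cite[Theorem~14.8(b)]{eisenbud}. For $e=\dim_\C C(\mathbf E)$, the set does not contain $\mathbf E$. Hence some polynomial $F$ vanishes on it and satisfies $F(\mathbf E)\ne0$.

The function $T\mapsto F(\mathbf W(T)/T)$ extends to an entire function with value $F(\mathbf E)$ at $0$, so it has finitely many zeros in each bounded interval. Since $C(\mathbf W(T)/T)=C(\mathbf W(T))$, the claim holds outside these zeros.
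\end{proof}

For $1\le k\le n-1$ and $1\le r\le n$, define
\[
\mathcal N_{k,r}(T):=\{Z\in\R^{n\times r}\setminus\{O\}\mid\dim\mathcal P(ZZ^\top,T)\ge k\}.
\]
By Lemma~\ref{lem:cert}, a nonzero $Z$ belongs to this set exactly when it has certificates $(Y,w^0),\dots,(Y,w^k)$ with $w^0,\dots,w^k$ affinely independent. By the Tarski--Seidenberg theorem, this is a semialgebraic condition on $(\mathbf W(T),Z)$.

We use the following standard facts \cite[Chapter~2]{bcr}. Semialgebraic maps do not increase dimension, and injective ones preserve it. The real points of a complex algebraic set form a set whose real dimension is at most the complex dimension.

\begin{theorem}\label{thm:generic}
For every $A\in\R^{n\times n}$, there is a locally finite set $\mathcal E_A\subset(0,\infty)$ such that the following hold for all positive $T\notin\mathcal E_A$ and all $1\le k\le n-1$.
\begin{enumerate}
\item If $M\succeq O$ is nonzero and $\dim\mathcal P(M,T)\ge k$, then $\rank M\le n-k-1$. In particular, W-AECS is unique for every $M\succeq O$ with $\rank M\ge n-1$.
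\item For $1\le r\le n$, we have $\dim\mathcal N_{k,r}(T)\le r(n-k-1)$. In particular, the factors $Z\in\R^{n\times r}$ with more than one score form a set of codimension at least $2r$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the exceptional set.}
For $S\subset\{1,\dots,n\}$ and a complex matrix $Y$ with $n$ rows, let $K_S(\mathbf V,Y)$ be the space of all $d\in\C^n$ supported in $S$ such that
\[
\one^\top d=0,\qquad \sum_id_iV_iY=O.
\]
Put $s:=|S|$ and assume $s\ge k+1$. Fix $i_0\in S$. The condition $\dim K_S(\mathbf V,Y)\ge k$ says that all minors of order $s-k$ vanish in the matrix whose columns are the vectorizations of $(V_i-V_{i_0})Y$, $i\in S\setminus\{i_0\}$. Hence Lemma~\ref{lem:cone} applies to the following two families:
\begin{itemize}
\item $C_k(\mathbf V)$, the set of $y\in\C^n$ with $\dim K_{\{1,\dots,n\}}(\mathbf V,y)\ge k$;
\item $C_{S,k,r}(\mathbf V)$, the set of $Y\in\C^{n\times r}$ such that $\dim K_S(\mathbf V,Y)\ge k$ and $\tr(Y^\top V_iY)$ is the same for all $i\in S$.
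\end{itemize}

At $\mathbf V=\mathbf E$, the equation $\sum_id_iV_iY=O$ reads $d_iY_i=0$ for all $i$, where $Y_i$ is the $i$th row. Thus $\dim K_S(\mathbf E,Y)\ge k$ if and only if at least $k+1$ rows indexed by $S$ vanish. It follows that
\begin{equation}
\dim_\C C_k(\mathbf E)=n-k-1.
\label{eq:dim1}
\end{equation}
In $C_{S,k,r}(\mathbf E)$, the common value of $Y_iY_i^\top$, $i\in S$, must be zero. This set is therefore a finite union of products in which $k+1$ rows vanish, $s-k-1$ rows range over $\{\xi\in\C^{1\times r}\mid\xi\xi^\top=0\}$, and $n-s$ rows are free. The set $\{\xi\xi^\top=0\}$ has dimension $r-1$, also when $r=1$. Hence
\begin{equation}
\dim_\C C_{S,k,r}(\mathbf E)=r(n-k-1)-(s-k-1).
\label{eq:dim2}
\end{equation}
Let $\mathcal E_A$ be the union of the exceptional sets from Lemma~\ref{lem:cone} for these finitely many families, and fix $T\notin\mathcal E_A$.

\emph{Step 2: the rank bound.}
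Let $M=ZZ^\top\ne O$ satisfy $\dim\mathcal P(M,T)\ge k$. Take a certificate $(Y,w)$ and put $S:=\{i\mid q_i(Y)=1\}$. By \eqref{eq:face}, the difference of any two scores lies in $K_S(\mathbf W(T),Y)$. Therefore
\begin{equation}
\dim K_S(\mathbf W(T),Y)\ge k,\qquad s\ge k+1.
\label{eq:K}
\end{equation}
If $W(d,T)Y=O$, then $W(d,T)$ annihilates the complex column space of $Y$. This space is thus contained in $C_k(\mathbf W(T))$, and \eqref{eq:dim1} gives $\rank Y\le n-k-1$. Since $Z=W(w,T)Y$, we have $\rank M=\rank Z\le\rank Y$. This proves 1).

\emph{Step 3: the dimension bound.}
Let $\mathcal Y_S$ be the set of real $Y\in C_{S,k,r}(\mathbf W(T))$ with $q_i(Y)=1$ for $i\in S$. The map $(\theta,Y)\mapsto\theta Y$ sends $(0,\infty)\times\mathcal Y_S$ injectively into the real points of $C_{S,k,r}(\mathbf W(T))$. By \eqref{eq:dim2}, either $\mathcal Y_S$ is empty or
\[
\dim\mathcal Y_S\le r(n-k-1)-(s-k).
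\]
Let $Z\in\mathcal N_{k,r}(T)$, with $Y$ and $S$ as in Step~2. Then $Y\in\mathcal Y_S$, and $Z$ lies in the real span of the matrices $W_i(T)Y$, $i\in S$. By \eqref{eq:K}, this span is generated by those indexed by some $S'\subset S$ with $|S'|=s-k$. Hence $\mathcal N_{k,r}(T)$ is covered by the images of the finitely many polynomial maps
\[
\mathcal Y_S\times\R^{S'}\ni(Y,\alpha)\mapsto\sum_{i\in S'}\alpha_iW_i(T)Y.
\]
Each domain has dimension at most $r(n-k-1)$. This proves 2).
\end{proof}

Part 1) contains \cite[Corollary~1]{sato2026} as the case $\rank M=n$. For deterministic transitions, part 2) gives codimension two, which leaves room to vary the horizon.

\begin{corollary}\label{cor:target}
Fix $A\in\R^{n\times n}$ and $x_0\in\R^n$. For Lebesgue almost every $x_T\in\R^n$, the transition from $x_0$ to this fixed target has a nonzero displacement and a unique W-AECS at every positive horizon $T\notin\mathcal E_A$.
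\end{corollary}

\begin{proof}
For a positive integer $N$, let $\Omega_N$ be the set of pairs $(T,z)$ with $T\in(0,N]\setminus\mathcal E_A$ and $z\in\mathcal N_{1,1}(T)\cup\{0\}$. The maps $\mathbf W(T)$ and $\exp(AT)$ are analytic on a neighborhood of $[0,N]$. Hence $\Omega_N$ and the map $(T,z)\mapsto z+\exp(AT)x_0$ on it are definable in the o-minimal structure $\R_{\rm an}$ \cite{dries1996}.

In an o-minimal structure, a definable family of sets of dimension at most $e$ over a base of dimension one has dimension at most $e+1$, and definable maps do not increase dimension \cite[Chapter~4]{dries1998}. The fibers of $\Omega_N$ have dimension at most $n-2$ by Theorem~\ref{thm:generic}. The image of $\Omega_N$ thus has dimension at most $n-1$ and is a null set. Every target outside the union of these images has the stated property.
\end{proof}

The following example shows that neither bound in Theorem~\ref{thm:generic} can be improved, even by removing an arbitrary null set of horizons.

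\begin{example}\label{ex:star}
Let $1\le k\le n-2$, $A:=e_n(e_1+\dots+e_{k+1})^\top$, and $T\ge\sqrt{12}$. Let $Z\in\R^{n\times r}$ have its first $k+1$ rows zero and all other rows $Z_j$ nonzero. Define the rows of $Y$ by
\[
Y_n:=\sqrt{\frac{12}{T^3}}\,\frac{Z_n}{|Z_n|},\quad
Y_i:=-\frac T2Y_n,\quad
Y_j:=\frac{Z_j}{\sqrt T\,|Z_j|},
\]
where $i\le k+1<j<n$. Then $\lambda_i(t)=(T/2-t)Y_n$, and the other rows of $\lambda$ are constant. Direct integration gives $q_i(Y)=q_j(Y)=1$, $q_n(Y)=12/T^2\le1$, and
\[
W_i(T)Y=\frac{T^3}{12}e_nY_n,\qquad W_j(T)Y=Te_jY_j.
\]
Thus $(Y,w)$ is a certificate for every $w\ge0$ with
\[
\sum_{i\le k+1}w_i=\sqrt{\frac{12}{T^3}}\,|Z_n|,\quad w_j=\frac{|Z_j|}{\sqrt T},\quad w_n=0.
\]
Hence $Z\in\mathcal N_{k,r}(T)$. These matrices form a set of dimension $r(n-k-1)$, and for $r=n-k-1$ they include matrices of rank $n-k-1$.

In this example $W_1(T),\dots,W_n(T)$ are linearly independent for every $T>0$, as their diagonal entries show. Moreover, the scores with $p_1,\dots,p_{n-1}>0$ lie in $X_T$. So neither injectivity of the Gramian map nor the constraint $p\in X_T$ restores uniqueness.
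\end{example}

\begin{remark}
The set $\mathcal E_A$ is needed even when $A$ has no oscillatory mode. For $n=2$, $A=e_2e_1^\top$, $Z=e_2$, and $T=\sqrt{12}$, the same formulas for $Y_1$ and $Y_2$ give $q_1(Y)=q_2(Y)=1$ and $W_1(T)Y=W_2(T)Y$. Every allocation is then optimal, although $\rank M=n-1$.
\end{remark}

\subsection{Error bounds for computing W-AECS}

The projected-gradient schemes of \cite{sato2026,satoPG} operate inside $X_T$, and their analysis uses the blow-up of the objective at its boundary. For a singular weight, it is natural to solve the problem for $M+\varepsilon M'$ with $M'\succ O$ instead. In Example~\ref{ex:task}, this amounts to adding a small initial covariance. Theorem~\ref{thm:growth} bounds both the error of this replacement and the error of an iterate.

\begin{corollary}\label{cor:error}
Suppose that Assumption~\ref{ass:gamma} holds, and let $p^*$ be the score for a nonzero $M\succeq O$.
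\begin{enumerate}
\item Let $M'\succeq O$ be nonzero, $\varepsilon>0$, and $\eta:=(\varepsilon J_{M'}^*/J_M^*)^{1/2}$. The score $p^\varepsilon$ for $M+\varepsilon M'$ satisfies
\[
\|p^\varepsilon-p^*\|_1\le\kappa^{-1}\sqrt{2\eta+\eta^2}.
\]
\item For $p\in X_T\cap\Delta_n$ and $G:=\max_i\bigl(-\frac{\partial J}{\partial p_i}(p)\bigr)$,
\[
\|p-p^*\|_1\le\kappa^{-1}\sqrt{G/J(p)-1}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
1) Let $p'$ be the score for $M'$, and put $\bar p:=(p^*+\eta p')/(1+\eta)$. Since $J_{M+\varepsilon M'}=J_M+\varepsilon J_{M'}$, the optimality of $p^\varepsilon$ and \eqref{eq:mono} give
\begin{align*}
J_M(p^\varepsilon;T)&\le J_{M+\varepsilon M'}(\bar p;T)\\
&\le(1+\eta)J_M^*+\frac{1+\eta}{\eta}\,\varepsilon J_{M'}^*=(1+\eta)^2J_M^*.
\end{align*}
Now apply \eqref{eq:growth}.

2) With $\hat Y:=W(p,T)^{-1}Z$, we have $-\partial J/\partial p_i=q_i(\hat Y)$. Thus $\hat Y/\sqrt G$ is feasible in \eqref{eq:dual}, and $\sqrt{J_M^*}\ge J(p)/\sqrt G$. This is the usual efficiency bound of experimental design \cite{pukelsheim}. It gives $J(p)/J_M^*\le G/J(p)$, and \eqref{eq:growth} completes the proof.
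\end{proof}

In particular, under Assumption~\ref{ass:gamma}, the score of a deterministic transition is the vanishing-noise limit of the scores of \cite{sato2026}, whichever positive definite covariance is scaled to zero.

\section{Application to Laplacian networks}

The brain-network studies \cite{sato2025,sato2026} use dynamics of the form $A=-L$, where $L$ is a graph Laplacian. For such dynamics, the unweighted scores are unique at all horizons, whether or not the graph is directed \cite[Appendix~F]{umezu2026}. For singular weights, the direction of the edges matters.

\subsection{Undirected and balanced networks}

Let $a_{ij}\ge0$ for $i\ne j$ and $a_{ii}=-\delta_i$, where $\delta_i:=\sum_{j\ne i}a_{ij}$ is the weighted in-degree. Then $\rho_i$ is the weighted out-degree, and Assumption~\ref{ass:gamma} reads $\rho_i^2-\delta_i^2<\pi^2/T^2$ for all $i$.

If the graph is balanced, that is, $\rho_i=\delta_i$ for all $i$, this holds at every horizon. Undirected graphs are a special case. Every nonzero weight then has a unique score, and \eqref{eq:growth} holds with
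\[
\kappa=\frac{\pi^2}{\pi^2+2T^2\max_i\delta_i^2}.
\]
For mass-conserving diffusion, where $a_{ii}=-\rho_i$ instead, the same conclusion holds on every directed graph, with $\rho_i$ in place of $\delta_i$.

\subsection{An unbalanced consensus network}

For consensus dynamics on an arbitrary directed graph, the conclusion is false. Consider two leaders and three followers:
\[
\dot x_1=\dot x_2=0,\qquad \dot x_j=x_1+x_2-2x_j\quad(j=3,4,5).
\]
Let $h(t):=\alpha\exp(2t)$ with $\alpha>0$, and let $\bar h$ be its mean on $[0,T]$. The functions $\lambda_3=\lambda_4=\lambda_5:=h$ and $\lambda_1=\lambda_2:=-\frac32(h-\bar h)$ solve \eqref{eq:adjoint}, and
\[
\|\lambda_1\|^2=\frac94\Bigl(1-\frac{\tanh T}{T}\Bigr)\|h\|^2\ge\|h\|^2
\quad\text{if }T\ge\frac95.
\]
Choose $\alpha$ so that $\|\lambda_1\|=1$, and put $Y:=\lambda(T)$.

The input $\lambda_1$ has mean zero. Applied at either leader, it returns that leader to zero and moves all followers by the same amount. Hence $W_1(T)Y=W_2(T)Y$ is a multiple of $z:=(0,0,1,1,1)^\top$, and the multiple is nonzero because $q_1(Y)=1$. By Lemma~\ref{lem:cert}, every division of the budget between the two leaders is a score for $M=zz^\top$, at every $T\ge9/5$.

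\section{Conclusions}

\subsection{Summary}

We extended the uniqueness theory of W-AECS from positive definite weights to nonzero positive semidefinite weights. Under the node-wise condition \eqref{eq:cond}, every task has a unique score, and the objective grows quadratically away from it. The threshold in this condition cannot be raised. For an arbitrary network and all horizons outside a locally finite set, we found the best possible bounds on the rank of a weight with several scores and on the dimension of the set of its factors.

\subsection{Extension}

Theorem~\ref{thm:growth} remains valid when the diagonal entries are constant and the edge weights $a_{ij}(t)$, $i\ne j$, are bounded measurable functions of time. One replaces $\exp(A(T-t))$ by the transition matrix from $t$ to $T$ and sets $\rho_i:=\sum_{j\ne i}\operatorname*{ess\,sup}_t|a_{ji}(t)|$. The proofs are unchanged, because the only estimate on the edge weights is $\sum_{j\ne i}\|a_{ji}x_i\|\le\rho_i\|x_i\|$, used in \eqref{eq:out}.

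\subsection{Future Works}

The following questions are not settled here.
\begin{itemize}
\item For fixed $\gamma\in(0,1)$, the best constant in \eqref{eq:growth} lies between $\kappa$ and $\bar\kappa$, and its exact value is unknown.
\item The set $\mathcal E_A$ is obtained by an existence argument. An explicit description would make Theorem~\ref{thm:generic} easier to apply at a given horizon.
\item Our counterexamples on whole intervals of horizons contain interchangeable nodes. It would be useful to characterize all networks in which a fixed task has several scores on such an interval.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{sato2022}
K. Sato and S. Terasaki, ``Controllability scores for selecting control nodes of large-scale network systems,'' \emph{IEEE Trans. Autom. Control}, vol.~69, no.~7, pp.~4673--4680, 2024.

\bibitem{sato2026}
K. Sato, ``Task-dependent weighted average energy controllability score for network intervention,'' arXiv:2603.25114, 2026.

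\bibitem{sato2025}
K. Sato and R. Kawamura, ``Uniqueness analysis of controllability scores and their application to brain networks,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~12, no.~4, pp.~2568--2580, 2025.

\bibitem{umezu2026}
K. Umezu and K. Sato, ``Infinite-horizon controllability scores for linear time-invariant systems,'' arXiv:2601.10260, 2026.

\bibitem{satoCAS}
K. Sato, ``Controllability allocation scores for targeted network intervention,'' arXiv:2510.13354v3, 2026.

\bibitem{satoPG}
K. Sato, ``Projected-gradient analysis for open-domain convex optimization under boundary blow-up: Application to controllability scoring,'' arXiv:2607.23674, 2026.

\bibitem{yamada2026}
R. Yamada and K. Sato, ``Robustness of controllability scores for stable linear network systems,'' arXiv:2611.13645, 2026.

\bibitem{elfving1952}
G. Elfving, ``Optimum allocation in linear regression theory,'' \emph{Ann. Math. Statist.}, vol.~23, no.~2, pp.~255--262, 1952.

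\bibitem{pukelsheim}
F. Pukelsheim, \emph{Optimal Design of Experiments}. SIAM, 2006.

\bibitem{sagnol2011}
G. Sagnol, ``Computing optimal designs of multiresponse experiments reduces to second-order cone programming,'' \emph{J. Statist. Plann. Inference}, vol.~141, no.~5, pp.~1684--1708, 2011.

\bibitem{bach2008}
F. R. Bach, ``Consistency of the group lasso and multiple kernel learning,'' \emph{J. Mach. Learn. Res.}, vol.~9, pp.~1179--1225, 2008.

\bibitem{mishkin2023}
A. Mishkin and M. Pilanci, ``Optimal sets and solution paths of ReLU networks,'' arXiv:2306.00119, 2023.

\bibitem{redheffer}
R. Redheffer, ``Problem 5642,'' \emph{Amer. Math. Monthly}, vol.~76, p.~422, 1969.

\bibitem{eisenbud}
D. Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.

\bibitem{bcr}
J. Bochnak, M. Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

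\bibitem{dries1996}
L. van den Dries and C. Miller, ``Geometric categories and o-minimal structures,'' \emph{Duke Math. J.}, vol.~84, no.~2, pp.~497--540, 1996.

\bibitem{dries1998}
L. van den Dries, \emph{Tame Topology and O-minimal Structures}. Cambridge Univ. Press, 1998.

\end{thebibliography}

\end{document}
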